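# THE PROBLEMS OF LAGRANGE AND MAYER UNDER HÖLDER CONTROLLABILITY.

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Morse and Myers [1, Theorem 2] proved that a minimizing arc, under end conditions in parametric form, satisfies the Euler equations and a transversality condition with multipliers $\lambda_0,\lambda_\beta(x)$. When $\lambda_0=0$ these conditions do not involve the expression being minimized. Normalcy excludes this case by requiring controllability of the linearized equations.

Our first object is to determine what controllability of the nonlinear equations will serve instead. We retain the usual rank condition and take the data of class $C^4$. Suppose that on each of sufficiently many non-overlapping subarcs the final point can be given any small displacement $\Delta$ by a change of slope of order $|\Delta|^\gamma$. We show that one can take $\lambda_0=1$ if $\gamma>1/4$ (Theorem 2). This is false for $\gamma=1/4$, even with polynomial data (Theorem 3).

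The criterion comes from a sharpened multiplier rule which assumes no controllability and allows any order of anormality (Theorem 1). One set of multipliers satisfies the classical conditions, the known bound on the index of the second variation, and a new inequality. The inequality concerns every effect of size $r$ that can be produced, on arbitrarily many subarcs, by variations of size $r^\gamma$ with $\gamma>1/4$. These variations need not belong to a finite-parameter family or depend continuously on $r$. Their cost may be much larger than $r$ if no set of multipliers has $\lambda_0\ne0$.

The index bound is that of Agrachev and Sarychev [2, 3] and Arutyunov [4]. The alternative between $\lambda_0=1$ and Goh's condition in [2] corresponds to the exponent $1/2$. The high order principles of Krener [5] and of Bianchini and Stefani [6] use continuous families of variations, and Bianchini and Kawski [7] showed that such variations cannot always be added. Frankowska [8] related high order variations to Hölder inverses.

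The closest results beyond the second order are those of Boarotto, Monti and Palmurella [9] and of Boarotto, Monti and Socionovo [10]. They assume corank one and the vanishing of the second variation on a subspace of finite codimension. Our theorems assume neither, and apply even when the second variation is positive definite. As an application, §7 derives the third order condition of [9, 10] on smooth subarcs from hypotheses on finitely many brackets.

**2. The problem.** Let $E$ be a Lipschitz arc $y=\bar y(x)$, $a^1\le x\le a^2$, with $y\in\mathbb R^n$. A Lipschitz arc is *differentially admissible* if almost everywhere

$$\phi_\beta(x,y,y')=0\qquad(\beta=1,\dots,m<n).\tag{2.1}$$

It is *admissible* if in addition its end points are $(x^s(\alpha),y^s(\alpha))$, $s=1,2$, for some value of finitely many parameters $\alpha$. The arc $E$ is admissible with $\alpha=0$, and we minimize

$$J=\int_{x^1}^{x^2}f(x,y,y')\,dx+\theta(\alpha).$$

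All given functions are of class $C^4$. The matrix $\phi_{y'}$ has rank $m$ on the closure of the set of elements $(x,\bar y,\bar y')$.

Suppose first that $x^s(\alpha)\equiv a^s$, and let $\|\cdot\|$ be the essential supremum. We say that $E$ *affords a minimum* if $J\ge J(E)$ for admissible arcs with $\alpha$ and $\|y'-\bar y'\|$ small. Put $F=\lambda_0f+\lambda_\beta\phi_\beta$, with $\lambda_0$ constant and $\lambda_\beta(x)$ bounded and measurable. The conditions of [1] are, along $E$,

$$F_{y'}=\int_{a^1}^xF_y\,dx+\text{const.},\tag{A}$$

$$\big[F_{y'}\,dy^s\big]_1^2+\lambda_0\,d\theta=0\quad\text{identically in }d\alpha.\tag{B}$$

We always use the continuous representative of $F_{y'}$. Let $\Lambda$ be the linear space of sets $\lambda=(\lambda_0,\lambda_\beta)$ satisfying (A) and (B). Let $k$ be its dimension and $\Lambda^*$ its dual.

*Variable abscissas.* If the $x^s$ depend on $\alpha$, we compare $E$ with arcs $x(\tau),y(\tau)$, $a^1\le\tau\le a^2$, which are uniformly close to $\tau,\bar y(\tau)$ together with their derivatives. With $\tau$ as independent variable, the data $x_\tau f(x,y,y_\tau/x_\tau)$ and $x_\tau\phi(x,y,y_\tau/x_\tau)$ define a problem with fixed abscissas. Its condition (B) is

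$$\big[(F-y'F_{y'})\,dx^s+F_{y'}\,dy^s\big]_1^2+\lambda_0\,d\theta=0,$$

as in [1]. Its condition (A) is the original one together with $F-y'F_{y'}=\int F_x\,dx+\text{const.}$ We suppose this reduction made.

*The quadratic case.* Suppose the original abscissas are fixed, $\phi$ is of the first degree in $y'$, and $f$ is of at most the second degree in $y'$. Then $\|\cdot\|$ may be read throughout as the $L^2$ norm, including in the definition of a minimum.

If $E$ is of class $D'$, all arcs may be restricted to that class, by using piecewise continuous controls below.

**3. The variations.** A *control* is a bounded measurable $v(x)$ with $\phi_{y'}v=0$ along $E$. Near $E$ the equations (2.1) can be solved uniquely for $y'$, given $y$ and the orthogonal projection $v$ of $y'-\bar y'$ on this kernel. Write the solution as $y'=\bar y'+G(x,y-\bar y,v)$.

Put $z=(z_0,y-\bar y)$, where $z_0'=f(x,y,y')-f(x,\bar y,\bar y')$. We obtain a differential system for $z$ whose right side is free of $z_0$ and vanishes for $z=0$, $v=0$. Its solutions are $C^4$ functions of the initial value and of $v$. In the quadratic case this holds for the $L^2$ norm, since $G$ is affine and $z_0'$ is quadratic in $v$.

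For $h=(v,\alpha)$, start the arc at $y^1(\alpha)$ and set

$$W(h)=\big(J-J(E),\ y(a^2)-y^2(\alpha)\big)=Lh+Q(h,h)+O(\|h\|^3),$$

with $L$ linear and $Q$ symmetric bilinear. If $E$ affords a minimum, then for small $h$ the vector $W(h)\in\mathbb R^{1+n}$ is never a negative multiple of $(1,0)$.

Let $(\lambda_0,P(x))$ solve the adjoint linearized system, so that

$$P'=-\lambda_0f_y-(\lambda_0f_{y'}+P)G_y.$$

The covector $\psi=(\lambda_0,P(a^2))$ satisfies

$$\psi Lh=\int(\lambda_0f_{y'}+P)\,v\,dx+\big(\lambda_0\theta_\alpha-[Py^s_\alpha]_1^2\big)\alpha .$$

This vanishes identically exactly when $P=-F_{y'}$ for some $\lambda_\beta(x)$ and (B) holds. Since $\phi_y+\phi_{y'}G_y=0$, the adjoint equation is then (A). Thus $\Lambda$ is the annihilator of the range $V$ of $L$, and $\Lambda^*=\mathbb R^{1+n}/V$. We denote the quotient map by $\Pi$.

The kernel of $L$ corresponds to the variations $(\eta,u)$ of $(y,\alpha)$ which satisfy the linearized differential and end conditions and annul the first variation of $J$. By (A),

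$$\psi W=\int\big(F(x,y,y')-F-F_y(y-\bar y)-F_{y'}(y'-\bar y')\big)dx+\lambda_0\big(\theta(\alpha)-\theta(0)\big)+\big[F_{y'}(y^s(\alpha)-y^s(0))\big]_1^2,$$

where omitted arguments are those of $E$. Hence on $\ker L$ the form $2\langle\lambda,\Pi Q(h,h)\rangle$ is the second variation

$$J''_\lambda=\int\big(F_{yy}\eta\eta+2F_{yy'}\eta\eta'+F_{y'y'}\eta'\eta'\big)dx+\big(\lambda_0\theta_{\alpha\alpha}+[F_{y'}y^s_{\alpha\alpha}]_1^2\big)uu .$$

The *index* of a quadratic form is the greatest dimension of a subspace on which it is negative definite.

A *detour* on a subarc $[x_1,x_2]$ is a differentially admissible arc over that interval with $y(x_1)=\bar y(x_1)$. Its *displacement* is $\Delta=y(x_2)-\bar y(x_2)$, and its *size* is $\|y'-\bar y'\|+|\Delta|^{1/2}$. Its *excess* $\sigma\in\Lambda^*$ is defined by

$$\langle\lambda,\sigma\rangle=\lambda_0\int_{x_1}^{x_2}\big(f(x,y,y')-f(x,\bar y,\bar y')\big)dx-F_{y'}(x_2)\,\Delta .\tag{3.1}$$

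An element $d\in\Lambda^*$ will be called *attainable* if there is an exponent $\gamma>1/4$ with the following property. For every $\beta>0$ and every integer $p$ there are $p$ non-overlapping subarcs, each of which carries, for every small $r>0$, a detour with

$$\text{size}=O(r^\gamma),\qquad|\sigma-rd|\le\beta r.\tag{3.2}$$

The constant in $O$ may depend on the subarc. No relation is required between the detours for different $r$.

LEMMA 1. *Let $I_1,\dots,I_p$ be fixed non-overlapping subarcs, numbered from left to right. Suppose they carry detours of size $O(\delta)$, $\delta\to0$, with excesses $\sigma_j$. Then there are controls $w_j=O(\delta)$, $w_j^*=O(\delta^2)$ supported in $I_j$, vectors $b_j=O(\delta^2)$, $c_j=O(\delta^3)$, and matrices $M_j=O(\delta)$ such that*

$$\sigma_j=\Pi(b_j+c_j)+O(\delta^4).\tag{3.3}$$

*Moreover, if $v=\sum(t_jw_j+t_j^2w_j^*)$ and $|t|\delta=O(\varepsilon)$ with $\varepsilon\to0$, then*

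$$W(v,0)=\sum_j\big(t_jLw_j+t_j^2b_j+t_j^3c_j\big)+\sum_{i<j}t_i^2t_jM_jb_i+O(\varepsilon^4).\tag{3.4}$$

Let $v_j$ be the control of the $j$th detour, extended by zero. Let $U_x$ be the flow with zero control from $x$ to $a^2$. The difference $U_x(z)-z$ is independent of $z_0$. Thus, for $I_j=[x_1,x_2]$,

$$W(v_j,0)=U_{x_2}'(0)\,z(x_2)+O(|\Delta|^2),$$

and so $\Pi W(v_j,0)=\sigma_j+O(\delta^4)$.

The last $n$ components of $W(v_j,0)$ are $O(\delta^2)$, and hence so are those of $Lv_j$. On controls supported in $I_j$, these components of $L$ form a map of finite rank, which has a bounded right inverse on its range. We can therefore write $v_j=w_j+w_j^*$, with $w_j^*=O(\delta^2)$ and $Lw_j$ on the $z_0$-axis. Taylor's formula gives

$$W(t_jw_j+t_j^2w_j^*,0)=t_jLw_j+t_j^2b_j+t_j^3c_j+O(\varepsilon^4),$$

with $b_j$ and $c_j$ of the stated orders. The value $t_j=1$ yields (3.3).

For a control $w$ supported in $I_j$, let $\Psi_j(w,\cdot)$ be the flow across $I_j$, preceded by $U_{x_1}^{-1}$ and followed by $U_{x_2}$. Then $W(v,0)$ is obtained by applying $\Psi_1,\dots,\Psi_p$ successively to $0$.

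Let $\hat z$ denote the last $n$ components of $z$. The function $\Psi_j(w,z)-z-\Psi_j(w,0)$ is independent of $z_0$, and vanishes when $w=0$ or $\hat z=0$. It therefore equals

$$M(w)z+O\big(\|w\|\,|\hat z|\,(\|w\|+|\hat z|)\big),$$

where the matrix $M(w)$ is linear in $w$ and annihilates the $z_0$-axis. By induction, the point to which $\Psi_j$ is applied is $\sum_{i<j}(t_iLw_i+t_i^2b_i)+O(\varepsilon^3)$, and has $\hat z=O(\varepsilon^2)$. Taking $M_j=M(w_j)$ gives (3.4).

**4. A lemma on cubic forms.** In (3.3) the terms $\Pi b_j$ and $\Pi c_j$ may each be far larger than their sum, and a change of amplitude destroys the cancellation. The following lemma restores it by coordinating the amplitudes on many subarcs. The use of odd forms in many variables is in the spirit of Birch [11], and the maximal determinants are those of Auerbach's lemma.

Given $\mu_j\in\mathbb R^q$, $c_j\in\mathbb R^k$ and linear maps $\mathcal B_j:\mathbb R^q\to\mathbb R^k$, for $j=1,\dots,p$, put

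$$\mu(t)=\sum t_j\mu_j,\qquad\mathcal C(t)=\sum t_j^3c_j+\sum_{i<j}t_i^2t_j\mathcal B_i\mu_j,\qquad\mathcal D(t)=\sum t_j^2c_j .$$

Let $\mathsf K=[-1,1]^k$.

LEMMA 2. *For given $q,k\ge1$ and $\nu>0$ there is an integer $p$ with the following property. For all large $T$ and all $\mu_j,c_j,\mathcal B_j$ of norm at most one, there are continuous maps $t:[0,1]\times\mathsf K\to\mathbb R^p$ and $g:[0,1]\times\mathsf K\to\mathsf K$ such that $t=t(s,\zeta)$ satisfies*

$$|t|^2=T^2(s^2+o(1)),\qquad\mu(t)=O(T^{-\nu}),\tag{4.1}$$

$$\mathcal C(t)-\mathcal D(t)=O(T^{-\nu})\quad\text{whenever }g(s,\zeta)=\zeta.\tag{4.2}$$

*The estimates are uniform in $s$, $\zeta$ and the data as $T\to\infty$.*

Put $e=q+k$ and $\rho=T^{1/10}$. Choose an integer $\ell>10e(\nu+3)$, and let $p=(e+1)(4k+1)^\ell$.

(a) *General position.* Move the vectors $u_j=(\mu_j,c_j)\in\mathbb R^e$ one after another, each by at most $\tau=T^{-\nu-3}$. We can arrange that each lies at distance at least $c\tau$ from every subspace spanned by fewer than $e$ of its predecessors, where $c>0$ depends only on $p$ and $e$. Indeed, boundedly many sufficiently thin slabs cannot cover a ball.

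Any $e$ of the new vectors then have a determinant of absolute value between $(c\tau)^e$ and $2^e$. For $|t|=O(T)$ the change in $\mu,\mathcal C,\mathcal D$ is $O(T^{-\nu})$. We may therefore work with the new vectors.

(b) *Selection of indices.* For a set $S$ of indices, let $\operatorname{vol}S$ be the greatest absolute determinant of $e$ vectors indexed in $S$. Start with $S=\{1,\dots,p\}$ and divide it into $4k+1$ equal consecutive parts. If some part has volume less than $\rho^{-1}\operatorname{vol}S$, replace $S$ by that part and repeat.

For large $T$ there cannot be $\ell$ replacements, because $2^e\rho^{-\ell}<(c\tau)^e$. We thus reach a set $S$ whose parts $S_0,\dots,S_{4k}$ have at least $e+1$ elements and volume at least $\rho^{-1}\operatorname{vol}S$. Cramer's rule gives:

$(*)$ *Each $u_j$, $j\in S$, is a combination of $e$ vectors from any prescribed part, with coefficients at most $\rho$ in absolute value.*

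(c) *Correcting vectors.* For $l=1,\dots,k$, let $Z_l$ be the compact set of vectors $t$ supported in $S_{4l-3}\cup\dots\cup S_{4l}$ with $\mu(t)=0$ and $\max|t_j|\le3\rho$.

Fix $j\in S_{4l}$. By $(*)$ there are three vectors $t^{(i)}$, $i=1,2,3$, with $\mu(t^{(i)})=0$, whose $j$th coordinate is $1$, and whose other nonzero coordinates lie in $S_{4l-i}$ and are bounded by $\rho$.

In $s_1t^{(1)}+s_2t^{(2)}+s_3t^{(3)}$ the last coordinate that can differ from zero is the $j$th, and it equals $s_1+s_2+s_3$. Every other coordinate is a multiple of a single $s_i$. In the value of $\mathcal C$ at this vector, only $t_j^3c_j$ can therefore contribute to the coefficient of $s_1s_2s_3$. Hence

$$6c_j=\frac18\sum_{s_i=\pm1}s_1s_2s_3\;\mathcal C\big(s_1t^{(1)}+s_2t^{(2)}+s_3t^{(3)}\big).$$

The arguments on the right lie in $Z_l$. Using $(*)$ again, we find for every linear form $\xi$

$$|\xi c_j|\le e\rho\,\max_{Z_l}|\xi\,\mathcal C|\qquad(j\in S,\ l=1,\dots,k).\tag{4.3}$$

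The $c_j$, $j\in S$, span $\mathbb R^k$ by (a), so each $\mathcal C(Z_l)$ spans $\mathbb R^k$. Choose $\mathbf t_l\in Z_l$ to maximize $|\det(\mathcal C(\mathbf t_1),\dots,\mathcal C(\mathbf t_k))|$. The maximum is positive. Let $\xi_1,\dots,\xi_k$ be the basis dual to the $\mathcal C(\mathbf t_l)$. Maximality gives $|\xi_l\mathcal C|\le1$ on $Z_l$, and then (4.3) gives

$$|\xi_lc_j|\le e\rho\qquad(j\in S).\tag{4.4}$$

(d) *The maps.* The map $(\mu,\mathcal C)$ is odd and takes values in $\mathbb R^e$. By the Borsuk–Ulam theorem it vanishes at some unit vector $\mathbf t_0$ supported in $S_0$. Set

$$t=sT\,\mathbf t_0+T^{4/5}\sum_{l=1}^k\zeta_l^{1/3}\,\mathbf t_l,\qquad g_l=T^{-12/5}\,\xi_l\mathcal D(t).$$

Then $\mu(t)=0$ and $|t|^2=s^2T^2+O(T^{9/5})$. By (4.4), $g_l=O(T^{-3/10})$, so $g\in\mathsf K$.

The vectors $\mathbf t_0,\dots,\mathbf t_k$ occupy successive blocks of indices, and $\mu$ vanishes on each. The terms of $\mathcal C$ which join different blocks therefore sum to zero. It follows that $\mathcal C(t)=T^{12/5}\sum\zeta_l\mathcal C(\mathbf t_l)$, and

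$$\xi_l\big(\mathcal C(t)-\mathcal D(t)\big)=T^{12/5}(\zeta_l-g_l).$$

This proves the lemma.

**5. The multiplier rule.** Let $E$ afford a minimum. Then $k\ge1$, since otherwise $W$ would be open at $0$. We shall find $\lambda\ne0$ in $\Lambda$, with $\lambda_0\ge0$, such that

(I) $J''_\lambda$ has index at most $k-1$ on $\ker L$;

(II) $\langle\lambda,d\rangle\ge0$ for every attainable $d$.

Suppose there is none, and put $d_0=\Pi(1,0)$. A witness to the failure of one of these conditions at $\lambda$ is also a witness at all nearby $\lambda$. By compactness of the unit sphere, there are attainable $d_1,\dots,d_N$ and a finite-dimensional $H_0\subset\ker L$ such that every $\lambda\ne0$ satisfies

$$\min_{0\le i\le N}\langle\lambda,d_i\rangle<0\qquad\text{or}\qquad\operatorname{index}\big(J''_\lambda|H_0\big)\ge k.\tag{5.1}$$

We show that (5.1) contradicts the minimum.

We use the following result of Agrachev and Sarychev; see the lemma on quadratic mappings in the proof of [3, Theorem 20.3]. *If every nontrivial linear combination of the components of a quadratic map from a finite-dimensional space into $\mathbb R^k$ has index at least $k$, then the map has a zero at which its differential is onto.*

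By (5.1) this applies to

$$\Pi Q(h_0,h_0)+\sum_{i=0}^N|\xi_i|^2d_i\qquad(h_0\in H_0,\ \xi_i\in\mathbb R^k).$$

By homogeneity the zero may be taken with all $|\xi_i|<1$. The implicit function theorem then gives $\beta>0$ and continuous functions $h_0(\pi)\in H_0$, $s_i(\pi)\in[0,1]$ on the ball $|\pi|\le\beta$ of $\Lambda^*$, with

$$\Pi Q(h_0,h_0)+\sum_{i=0}^Ns_i^2d_i=\pi.\tag{5.2}$$

Choose a subspace $H_1$ which $L$ maps isomorphically onto $V$. Choose a linear map $\Gamma:\mathbb R^{1+n}\to H_1$ with $\Gamma L$ equal to the identity on $H_1$. Put $H=H_0+H_1$.

*The scales.* Decreasing exponents if necessary, take one $\gamma\in(1/4,1/3)$ for all the $d_i$, $i\ge1$. Fix $\kappa$ with $0<2\kappa<4\gamma-1$, and put

$$\delta=r^\gamma,\qquad T=r^{-\kappa},\qquad\varepsilon=T\delta,\qquad R=T^2r.$$

As $r\to0$,

$$\varepsilon\to0,\qquad r=o(R),\qquad R\le\varepsilon^2,\qquad\varepsilon^4=o(R).\tag{5.3}$$

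The last relation is where $\gamma>1/4$ is used.

*The subarcs.* Take $p$ from Lemma 2 with $\nu=1/\kappa$ and $q=(n+1)(n+2+\dim H)$. For each $i\ge1$, take $Np$ non-overlapping subarcs on which (3.2) holds for $d_i$, with $\beta/(N+1)$ in place of $\beta$.

From these $N$ families select the one whose $p$th subarc ends first, and keep its first $p$ subarcs. Discard the first $p$ subarcs of each other family, and repeat with those families. We obtain one group of $p$ subarcs for each $d_i$, and the groups follow one another along $E$ without interlacing.

Apply Lemma 1 to the detours on all these subarcs. Then apply Lemma 2 to each group, with the vectors $\Pi c_j$ and with

$$\mu_j=\big(Lw_j,\ M_j,\ Q(w_j,\cdot)|H\big),\qquad\mathcal B_l\mu_j=\Pi M_jb_l .$$

These data have norm at most one for small $r$. Denote the resulting objects for the $i$th group by $t^i,g^i,\mathcal C^i,\mathcal D^i$.

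*The comparison arcs.* Our unknowns range over the compact convex set

$$|\pi|\le\beta,\qquad\zeta^1,\dots,\zeta^N\in\mathsf K,\qquad h_1\in H_1,\quad\|h_1\|\le\varepsilon R^{1/4}.\tag{5.4}$$

Let $v$ be the control of Lemma 1, with amplitudes $t^i(s_i(\pi),\zeta^i)$ on the $i$th group. Put

$$\tilde h=\sqrt R\,h_0(\pi)+h_1,\qquad\Omega=W\big((v,0)+\tilde h\big)+\big(Rs_0(\pi)^2+r\big)(1,0).$$

By (5.3), $\|h_1\|=o(\sqrt R)$ and $\|v\|+\|\tilde h\|=O(\varepsilon)$. Taylor's formula gives

$$W\big((v,0)+\tilde h\big)=W(v,0)+Lh_1+Q(\tilde h,\tilde h)+2\sum t_jQ(w_j,\tilde h)+O(\varepsilon^2\sqrt R).$$

The remainder is $o(R)$, and $Q(\tilde h,\tilde h)=R\,Q(h_0,h_0)+o(R)$.

By (4.1), $\sum t_j\mu_j=O(r)$ on each group. This makes three expressions $O(r)$: the sum $\sum t_jQ(w_j,\tilde h)$, the linear terms of (3.4), and the sum of those terms of (3.4) which join different groups. Consequently

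$$\Omega=Lh_1+O(\varepsilon^2).\tag{5.5}$$

With the aid of (3.3) we also have

$$\Pi\Omega=\sum_jt_j^2\sigma_j+\sum_{i=1}^N(\mathcal C^i-\mathcal D^i)(t^i)+R\,\Pi Q(h_0,h_0)+Rs_0^2d_0+o(R).$$

If $g^i=\zeta^i$ for every $i$, then (3.2), (4.1), (4.2) and (5.2) yield, for small $r$,

$$|\pi-\Pi\Omega/R|\le\frac{N\beta}{N+1}+o(1)<\beta.\tag{5.6}$$

*The fixed point.* Let $\operatorname{ret}$ be the radial retraction on the ball $|\pi|\le\beta$. Fix a small $r$ and consider the continuous map

$$\pi\mapsto\operatorname{ret}(\pi-\Pi\Omega/R),\qquad\zeta^i\mapsto g^i(s_i(\pi),\zeta^i),\qquad h_1\mapsto h_1-\Gamma\Omega .$$

Its last component is $O(\varepsilon^2)=o(\varepsilon R^{1/4})$ by (5.5). It therefore carries the set (5.4) into itself, and has a fixed point by Brouwer's theorem.

At that point (5.6) holds, so the retraction is inactive and $\Pi\Omega=0$. Thus $\Omega\in V$. Also $\Gamma\Omega=0$, and $\Gamma$ is injective on $V$. Hence $\Omega=0$. We have obtained admissible arcs, arbitrarily near $E$, with $J\le J(E)-r$. This contradiction establishes the main result.

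THEOREM 1. *Under the hypotheses of §2, let $E$ afford a minimum. Then there is a nonzero set of multipliers, with $\lambda_0\ge0$, which satisfies* (A), (B), (I) *and* (II) *simultaneously.*

**6. A criterion for $\lambda_0=1$. The critical exponent.** Call a subarc *$\gamma$-controllable* if every small $\Delta\in\mathbb R^n$ is the displacement of a detour on it with

$$\|y'-\bar y'\|\le\text{const.}\,|\Delta|^\gamma.$$

A subarc which is normal for fixed end points is $1$-controllable.

THEOREM 2. *For each $n$ and each $\gamma>1/4$ there is an integer $p(n,\gamma)$ with the following property. If $E$ affords a minimum under the hypotheses of §2, and has $p(n,\gamma)$ non-overlapping $\gamma$-controllable subarcs, then $E$ satisfies* (A) *and* (B) *with $\lambda_0=1$.*

Suppose that $\lambda_0=0$ throughout $\Lambda$. Condition (A) is then a homogeneous linear differential equation for $F_{y'}$. Hence $\lambda\mapsto F_{y'}(x_2)$ is injective on $\Lambda$ for every $x_2$, and every $d\in\Lambda^*$ has the form $\lambda\mapsto-F_{y'}(x_2)\Delta$ for some $\Delta$.

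On a $\gamma$-controllable subarc ending at $x_2$, take a detour with displacement $r\Delta$. It has excess exactly $rd$ and size $O(r^{\min(\gamma,1/2)})$.

Now take for $d_1,\dots,d_{2k}$ a basis of $\Lambda^*$ and its negatives, and take $H_0=0$. Then (5.1) holds. The argument of §5 gives a contradiction from $2kp$ subarcs, where $p$ depends only on $n,k,\gamma$. Since $k\le n+1$, the theorem follows.

The proof uses only displacements of $y$. When the abscissas vary, controllability may therefore be understood in the original variables.

THEOREM 3. *The exponent $1/4$ cannot be admitted in Theorem 2, even if every subarc is $1/4$-controllable and the data are polynomials. Nor can it be admitted in the definition of attainability in Theorem 1. This holds for both norms of §2.*

On $[0,1]$, with both ends fixed at $y=0\in\mathbb R^3$, minimize

$$J=\int_0^1\big(y_1+(y_2')^2\big)dx\qquad\text{subject to}\qquad y_3'=y_1^2-y_2^4 .$$

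Every admissible arc satisfies

$$\Big(\int y_1\Big)^2\le\int y_1^2=\int y_2^4\le\Big(\int(y_2')^2\Big)^2 .$$

Thus $J\ge0$, and the arc $y=0$ affords a minimum. The Euler equation for $y_1$ forces $\lambda_0=0$.

On any subarc, let $\chi$ increase linearly from $0$ to $1$, and let $\omega\ne0$ be smooth and vanish at both ends. Put $y_i=\Delta_i\chi+s_i\omega$ for $i=1,2$. For a large fixed $K$ and small $\Delta\ne0$, the final value of $y_3$ exceeds $|\Delta|$ when $(s_1,s_2)=(K|\Delta|^{1/2},0)$. It is less than $-|\Delta|$ when $(s_1,s_2)=(0,K|\Delta|^{1/4})$. It therefore equals $\Delta_3$ somewhere on the segment between these points, and the subarc is $1/4$-controllable.

By the argument for Theorem 2, every $d$ would be attainable if the exponent $1/4$ were allowed. Condition (II) would then force $\lambda=0$. This completes the proof.

*One subarc does not suffice in Theorem 2.* On $[0,3]$ consider

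$$y_1'=\chi(x)y_3',\qquad y_2'=\omega(x)y_1^3,\qquad J=\int\omega y_1\,dx,$$

with both ends fixed at $0$. Take $\chi$ smooth, zero on $[1,2]$, and nonconstant on each of the other two unit intervals. Take $\omega$ smooth and supported in $[1,2]$, with integral $1$.

The values $y_1(1),y_1(3),y_3(3)$ are independent linear functions of $y_3'$, and $y_2(3)=y_1(1)^3$. The whole arc $y=0$ is therefore $1/3$-controllable. Every admissible arc has $J=y_1(1)=0$, so $y=0$ affords a minimum. But the first variation $\eta_1(1)$ does not vanish on all solutions of the linearized conditions, so $\lambda_0=0$.

*An arc with positive definite second variation.* The following system is modeled on an example in Sussmann [12]:

$$y_1'=y_2,\qquad y_2'=y_3,\qquad y_3'=y_4,\qquad y_5'=y_1^2+y_4^3 .$$

Let $E$ be $y=0$, with fixed ends. A set of multipliers with $\lambda_0=0$ reduces to a constant multiplier for the last equation. Its second variation is a multiple of $\int\eta_1^2$, which is positive on every nonzero variation satisfying the linearized conditions.

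Choose a smooth $\omega$ supported in $(0,1)$ with $\int(\omega''')^3\ne0$. On any subarc put $y_1=K\epsilon^9\omega((x-x_1)/\epsilon)$. This detour has size $O(\epsilon^5)$, and displaces only $y_5$, by

$$\epsilon^{19}\Big(K^2\int\omega^2+K^3\int(\omega''')^3\Big).$$

Either sign occurs for suitable $K$, and $5/19>1/4$. If $\lambda_0$ vanished throughout $\Lambda$, every $d$ would thus be attainable, contrary to Theorem 1. Hence for every $f$ of class $C^4$ for which $E$ affords a minimum, the rule holds with $\lambda_0=1$.

**7. A condition on Lie brackets.** We now take the quadratic case, with the $L^2$ norm, and suppose $\phi$ smooth and independent of $x$. This includes arcs of least energy in sub-Riemannian geometry.

Let an open subarc $E_0$ be an integral curve of a smooth vector field $X$ with $\phi(y,X(y))\equiv0$. Let $Y_1,Y_2,\dots$ be finitely many smooth fields with $\phi_{y'}Y_i\equiv0$. They need not span the kernel of $\phi_{y'}$.

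THEOREM 4. *In this setting let $E$ afford a minimum. Suppose that every $\lambda\in\Lambda$ has $\lambda_0=0$ and satisfies*

$$F_{y'}[Y_i,Y_j]=0,\qquad F_{y'}[Y_i,[X,Y_j]]=0\qquad\text{along }E_0.\tag{7.1}$$

*Then the multipliers of Theorem 1 satisfy $F_{y'}[Y_i,[Y_j,Y_l]]=0$ along $E_0$ for all $i,j,l$.*

Fix a bracket $B=[Y_i,[Y_j,Y_l]]$. We first choose a step function $w=(w_1,w_2,\dots)$ on $[0,1]$. On $[0,1/2]$ take the control describing the iterated group commutator that corresponds to $B$. Its series of iterated integrals is $1+cB$ with $c>0$, up to terms of degree four. Extend it by $w(1-s)=w(s)$.

Reversal of words leaves a bracket of length three unchanged, so the series for $w$ begins with $1+2cB$. Scale $w$ so that $2c=1$. We have $\int w=0$, and by symmetry $\int sw\,ds=0$. Symmetry also gives, for any indices $\iota,\iota'$,

$$\iint_{s<t}(t-s)^2w_\iota(s)w_{\iota'}(t)\,ds\,dt=\frac12\iint_{[0,1]^2}(t-s)^2w_\iota(s)w_{\iota'}(t)\,ds\,dt=0.\tag{7.2}$$

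On a subarc $[x_1,x_2]$ of $E_0$, extend $w$ by zero and consider the detour

$$y'=X+\epsilon^{3/2}\sum w_\iota\big((x-x_1)/\epsilon\big)Y_\iota .$$

Let $\tilde Y_\iota(s)$ be the pull-back of $Y_\iota$ by the flow of $X$ for time $s$, and put $\mathcal Y(s)=\sum w_\iota(s)\tilde Y_\iota(\epsilon s)$. Pull the final point of the detour back to $x_1$ by the flow of $X$. By the Volterra expansion [3, Chapter 2], the resulting point differs from $\bar y(x_1)$ by

$$\Delta_0=\epsilon^{5/2}\!\int\mathcal Y+\epsilon^5\!\iint_{s<t}\mathcal Y(s)\mathcal Y(t)+\epsilon^{15/2}\!\iiint_{s<t<u}\mathcal Y(s)\mathcal Y(t)\mathcal Y(u)+O(\epsilon^{10}).$$

Here the fields act as operators on the coordinate functions at $\bar y(x_1)$. The vanishing moments give $\int\mathcal Y=O(\epsilon^2)$, together with its derivatives. Thus $\Delta_0=O(\epsilon^{9/2})$, and the detour has size $O(\epsilon^2)$.

Differentiating $\phi(y,X(y))=0$ shows that $P=-F_{y'}$ is transported by the flow of $X$. Hence

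$$\langle\lambda,\sigma\rangle=P(x_1)\Delta_0+O(\epsilon^9).$$

The first term of $\Delta_0$ is annihilated by $P(x_1)$, because $PY_\iota=0$ along $E_0$. The double integral equals

$$\tfrac12\Big(\int\mathcal Y\Big)^2+\tfrac12\iint_{s<t}[\mathcal Y(s),\mathcal Y(t)].$$

By (7.1), the function $P(x_1)[\tilde Y_\iota(s),\tilde Y_{\iota'}(t)]$ and its derivative in $t$ vanish for $s=t$. It is therefore a constant times $(t-s)^2$, up to terms of the third order in $(s,t)$. In view of (7.2), the second term of $\Delta_0$ contributes only $O(\epsilon^8)$. The triple integral is $B+O(\epsilon)$.

With $r=\epsilon^{15/2}$ we obtain

$$\langle\lambda,\sigma\rangle=r\,P(x_1)B(\bar y(x_1))+o(r),\qquad\text{size}=O(r^{4/15}).$$

Replacing $w$ by $-w$ changes the sign of the leading term.

Now $4/15>1/4$, and every neighborhood of a point $x$ of $E_0$ contains arbitrarily many non-overlapping subarcs. By continuity, both linear forms $\lambda\mapsto\pm P(x)B(\bar y(x))$ are attainable. The theorem follows from (II).

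When $k=1$, the hypotheses (7.1) are Goh's condition and the vanishing of the generalized Legendre form on the chosen fields. They do not require the second variation to vanish on any subspace. On the other hand, Theorem 4 needs a smooth subarc, which [9, 10] do not. Cubic conditions of Legendre type for problems linear in the control were obtained earlier by Dmitruk [13].
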